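# Distributed Mean Estimation with Relative Error, and the Communication Cost of the Sign of a Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed mean estimation protocols of Suresh, Yu, Kumar and McMahan have error that scales with the norms of the clients' vectors. We determine the cost of making it scale with the norm of the mean instead.

Suppose $n$ clients hold vectors in the unit ball of $\mathbb R^d$ whose mean has norm at least $2^{-L}$, where $n$ is large and $2\log n\le L\le 2^{\sqrt n}$. With public randomness and arbitrary interaction, relative error $\varepsilon\le1/4$ with probability $2/3$ has worst-case cost
$$\Theta\Big(nd\log\frac n\varepsilon+n\log n\cdot\log\frac{L}{\log n}\Big)\ \text{bits}.$$

The second term comes from a new lower bound for deciding the sign of a sum of $n$ integers of $L$ bits. When $L/\log n\to\infty$ and $\log\log L=o(\log n)$, we show that this problem has randomized communication complexity $(\frac12+o(1))\,n\log_2 n\cdot\log_2(L/\log n)$. In particular, Viola's $O(n\log n\log L)$ protocol has optimal order for $\log^2n\le L\le2^{\sqrt n}$.

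## Background

Suresh et al. [1] estimate the mean $\bar X$ of vectors $X_1,\dots,X_n$ using $O(1)$ bits per coordinate per client. Their mean squared error (MSE) is
$$O\Big(\frac1n\cdot\frac1n\sum_{i}\|X_i\|^2\Big).\tag{1}$$
They show that this is minimax optimal over the unit ball.

Their applications are iterative: Lloyd's algorithm, power iteration and model training. Near a fixed point, the average update tends to zero. The individual updates usually stay large, because clients hold different data. The error (1) then exceeds the quantity being estimated. We ask how much communication is needed to replace it by a small multiple of $\|\bar X\|^2$.

## 1. Introduction

### 1.1 Relative Error and Earlier Work

A protocol with relative error has two tasks. It must find the order of magnitude of $\bar X$, and it must estimate $\bar X$ at that scale although the inputs nearly cancel.

Later work on mean estimation replaces the norms in (1) by distances between clients [2], or by distances to side information about each client's vector [3]. Neither quantity need be small when the mean is small.

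In one dimension, relative error reveals the sign of a sum. Nisan [4] studied that problem, and Viola [5] solved it with $O(n\log n\log L)$ bits for $L$-bit inputs. Viola proved a lower bound of $\Omega(\log L)$ for two players, and one of $\Omega(n\log n)$ for the related problem of testing a sum modulo certain integers. Woodruff and Yang [6] proved direct-sum versions of the latter. To our knowledge, no lower bound of the product form $n\log n\log L$ was known.

Coding a small sum by modular arithmetic goes back to Körner and Marton [7] and, for Gaussian sources, to Krithivasan and Pradhan [8]. For two Gaussian encoders, converses within a constant number of bits are known [9, 10]. With $n$ encoders, the lattice scheme exceeds the cut-set bound by about $\frac12\log n$ bits per coordinate per encoder. Our result requires showing that an excess of this order is unavoidable, even with interaction.

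Our protocols adapt the binary search of [4, 5], the linear coding of [7, 8] and the stochastic rounding of [1]. The lower bounds are the main contribution, and they borrow two ideas:

- Large Fourier coefficients of a protocol's rectangles behave like linear measurements. This idea appears in Hosseini, Lovett and Yaroslavtsev [11], who use Chang's lemma [12].
- An auxiliary Gaussian observation can make sources conditionally independent, as in [13].

### 1.2 Model

A deterministic protocol is a binary tree. At each internal node, a designated client broadcasts one bit, which is a measurable function of its input. Each leaf carries an output. The inputs reaching a node form a product set $A_1\times\dots\times A_n$.

A randomized protocol draws such a tree using public randomness. Its **cost** is the largest possible depth. It is **simultaneous** if each client sends one prefix-free message that depends only on its input and the randomness.

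Let $\mathcal C(n,d,\varepsilon,L)$ be the least cost of a protocol whose output satisfies
$$\Pr\big[\|\hat X-\bar X\|\le\varepsilon\|\bar X\|\big]\ge\tfrac23\tag{2}$$
whenever all $\|X_i\|\le1$ and $\|\bar X\|\ge2^{-L}$. Norms are Euclidean.

Let $\mathcal C_{\rm sign}(n,L)$ be the least cost of deciding whether $\sum_i x_i>0$, with probability at least $2/3$, for integers $|x_i|\le2^L$.

The measures in [1] are MSE and expected cost. A protocol with MSE at most $\varepsilon^2\|\bar X\|^2/6$ and expected cost $c$ satisfies (2) when stopped after $6c$ bits, by Markov's inequality. Lower bounds on $\mathcal C$ therefore apply to those measures up to constants.

Throughout, $\log$ is to base 2, $S$ is the sum of the inputs, and $n$ exceeds a sufficiently large absolute constant. We write $\|y\|_{\mathbb T}$ for the distance from $y$ to the nearest integer, and put
$$T=\log\frac L{\log n}.$$

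### 1.3 Results and Discussion

#### 1.3.1 Algorithms

Assume $\varepsilon\le1/4$ and $2\log n\le L\le2^{\sqrt n}$.

**Simultaneous quantization.** Quantizing every vector to the finest relevant scale costs $O(nd(L+\log(1/\varepsilon)))$ bits. Lemma 1 shows that this is optimal for simultaneous protocols, the class considered in [1].

**Stochastic modular quantization.** With interaction, the clients can locate the scale by $T+O(1)$ modular measurements. They then need only $O(\log(n/\varepsilon))$ bits per coordinate.

#### 1.3.2 Minimax Cost

**Theorem 1.** For all sufficiently large $n$, all $d\ge1$, $0<\varepsilon\le1/4$ and $2\log n\le L\le2^{\sqrt n}$,
$$\mathcal C(n,d,\varepsilon,L)=\Theta\Big(nd\log\frac n\varepsilon+nT\log n\Big).$$
The implied constants are absolute.

**Theorem 2.** There is an absolute constant $C_0$ such that, for sufficiently large $n$ and $C_0\log n\le L\le2^{\sqrt n}$,
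$$\mathcal C_{\rm sign}(n,L)=\Theta(nT\log n).$$
If $n\to\infty$, $L/\log n\to\infty$ and $\log\log L=o(\log n)$, then
$$\mathcal C_{\rm sign}(n,L)=\big(\tfrac12+o(1)\big)\,nT\log n.$$

For example, the sign of a sum of $n$ numbers of $n$ bits costs $(\frac12+o(1))\,n\log^2n$ bits.

Sections 2 and 3 treat the two algorithms. Section 4 bounds the cost of finding the scale, and Section 5 bounds the cost of estimation at a known scale. Section 6 proves the theorems, Section 7 discusses computation and limitations, and Section 8 proves a deferred lemma.

## 2. Simultaneous Quantization

We use the standard fact that a ball of radius $\rho$ in $\mathbb R^d$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. Consequently, for $q\ge1$, a ball of radius $q\sqrt d$ contains $(O(q))^d$ integer points.

**Lemma 1.** For $\varepsilon\le1/4$ and $L\ge2\log n$, the least cost of a simultaneous protocol satisfying (2) is $\Theta(nd(L+\log(1/\varepsilon)))$.

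**Proof.** For the upper bound, round each vector to a grid of spacing $\varepsilon2^{-L}/\sqrt d$ and send its index. The lower bound $\Omega(nd\log(1/\varepsilon))$ follows from Lemma 11 below. The remaining term is a standard augmented-indexing argument.

Take a set $\mathcal Y$ of at least $\max(2,2^{\Omega(d)})$ unit vectors with pairwise distances at least 1. Give one client $\sum_{j=1}^{m}16^{-j}Y_j$, where $m=\lfloor L/10\rfloor$ and the $Y_j$ are independent and uniform on $\mathcal Y$.

Suppose a second client holds $-\sum_{j<k}16^{-j}Y_j$ and the others hold zero. Then $\|16^kS-Y_k\|\le1/15$ and $\|\bar X\|\ge2^{-L}$. An accurate output locates $Y_k$ within $1/3$, and so identifies it.

By Fano's inequality, the first client's message contains $\Omega(d)$ bits about $Y_k$, given $Y_1,\dots,Y_{k-1}$ and the randomness. By the chain rule, its expected length is $\Omega(dL)$. This holds for every client. Giving all clients inputs with this law proves the bound.

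End proof.

## 3. Stochastic Modular Quantization

### 3.1 Scalars

Let the clients hold reals $x_i$. Fix a public real $h$ and an integer $K\ge2$. Client $i$ rounds $Khx_i$ to an adjacent integer $z_i$, independently and without bias, and sends $z_i\bmod K$. Adding the messages and dividing by $K$ gives
$$y=hS+e\pmod 1,\qquad |e|\le\frac nK,\qquad \mathbb Ee^2\le\frac n{4K^2}.\tag{3}$$
This measurement costs $n\lceil\log K\rceil$ bits.

**Lemma 2.** Suppose $2^\alpha\le|S|<2^\beta$ for known integers $\alpha,\beta$, and let
$$t=\max\Big(1,\Big\lceil\log\frac{\beta-\alpha}{\lfloor\log n\rfloor}\Big\rceil\Big).$$
With probability at least $0.9$, the clients can estimate $S$ within $|S|/2$ at cost
$$nt\big(\tfrac12\log n+O(\log 2t)\big)+O(n\log n).$$

**Proof.** Put $\eta=1/(130t)$. We run a binary search with invariant $\eta2^\alpha\le|S|<2^\beta$.

Let $j=\lfloor(\alpha+\beta)/2\rfloor$. Draw $h$ uniformly from $[0,2^{-j}]$ and use (3) with $K=\lceil\sqrt n\,\eta^{-3/2}\rceil$. If $\|y\|_{\mathbb T}>2\eta$, set $\alpha=j$. Otherwise set $\beta=j$.

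By Chebyshev's inequality, $|e|\le\eta$ except with probability $\eta/4$. Suppose $|e|\le\eta$. The first outcome implies $|S|>\eta2^j$. The second implies $\|hS\|_{\mathbb T}\le3\eta$, an event of probability at most $12\eta$ when $|S|\ge2^j$. Each step therefore breaks the invariant with probability at most $13\eta$.

After $t$ steps, $\beta-\alpha\le\log n$. Make one more measurement, with $h=2^{-\beta-2}$ and $K=\lceil8n^2/\eta\rceil$. The invariant gives $\eta/(4n)\le|hS|<1/4$, and hence $|e|\le|hS|/2$. Take the representative of $y$ in $[-1/2,1/2)$ and divide it by $h$.

End proof.

### 3.2 Vectors

**Lemma 3.** In the range of Theorem 1, $\mathcal C(n,d,\varepsilon,L)=O(nd\log(n/\varepsilon)+nT\log n)$.

**Proof.** Draw a public standard Gaussian vector $g$. With probability at least $0.98$,
$$\|S\|/100\le|\langle g,S\rangle|\le3\|S\|.$$
Apply Lemma 2 to the numbers $\langle g,X_i\rangle$, with $\beta-\alpha=L+O(1)$. Since $1\le T\le\sqrt n$, this costs $O(nT\log n)$. Let $R$ be 200 times the absolute value of the estimate, and stop if $R=0$. On success, $\|S\|\le R\le900\|S\|$.

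Put $\tau=\varepsilon R/(900n\sqrt d)$. Client $i$ rounds $X_i/\tau$ to a nearest point $z_i\in\mathbb Z^d$. The sum $z=\sum_i z_i$ satisfies
$$\|\tau z-S\|\le\varepsilon\|S\|,\qquad\|z\|\le1800n\sqrt d/\varepsilon.$$
The latter ball contains $M=(O(n/\varepsilon))^d$ integer points.

Choose a prime $p\in(100M,200M]$ and a public uniform $a\in\mathbb Z_p^d$. Client $i$ sends $\langle a,z_i\rangle\bmod p$. Distinct integer points of the ball are distinct modulo $p$, because their coordinates differ by less than $M$. Thus, with probability at least $0.99$, $z$ is the only point of the ball consistent with the sum of the messages. Output $\tau z/n$.

The total failure probability is at most $0.13$.

End proof.

## 4. Lower Bound for Finding the Scale

We associate a list of frequencies with each node of an arbitrary protocol. Each frequency turns out to cost about $\frac12n\log n$ bits, and to be worth at most one comparison in a binary search for the scale.

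### 4.1 The Hard Distribution

Let $P_0$ be the uniform distribution on $\mathbb T^n$, where $\mathbb T=\mathbb R/\mathbb Z$. For a sign $\sigma$ and a **scale** $j\in\{3,\dots,m+2\}$, define $P_{\sigma,j}$ as follows. Draw $S$ uniformly from $\sigma[2^{-j},2^{1-j}]$. Then draw $x\in\mathbb T^n$ uniformly subject to $\sum_i x_i=S\bmod1$.

Put $P_j=(P_{+,j}+P_{-,j})/2$. In the hard distribution $P$, the sign $\sigma$ and the scale $J$ are independent and uniform.

Fix an integer $b$ with $\log n\le b\le n^{2/3}$ and a deterministic protocol of depth at most $nb$. Set
$$w=\sqrt{\frac{20b\log n}{n}},\qquad \kappa=\Big(1-\frac1{\log n}\Big)\log\frac1{4w}-1=\frac12\log\frac nb-O(\log\log n).\tag{4}$$
All $o(1)$ terms in this section are uniform in $b$, $m$ and the protocol.

**Lemma 4.** If the protocol outputs $\sigma$ with probability at least $2/3$ under $P$, then
$$\log m\le b/\kappa+\log b+9.$$

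The rest of this section proves Lemma 4.

### 4.2 Frequencies of a Protocol

Each $P_{\sigma,j}$ has a density with respect to $P_0$, so we discard nodes of $P_0$-probability zero. At a node $v$ with product set $\prod_iA_i$, let $Y_i$ be independent and uniform on $A_i$. For $\xi\in\mathbb Z$, define
$$\phi_{v,i}(\xi)=\mathbb E e^{2\pi\mathrm i\xi Y_i},\qquad\Phi_v=\prod_i\phi_{v,i},\qquad\omega(v)=P_0(v)^{1-1/n}.$$

Hölder's inequality and Parseval's identity give
$$\sum_\xi|\Phi_v(\xi)|^{2/n}\le\prod_i\Big(\sum_\xi|\phi_{v,i}(\xi)|^2\Big)^{1/n}=P_0(v)^{-1/n}.$$
Since $|\Phi_v|\le1$ and $n\ge4$,
$$P_0(v)\sum_\xi|\Phi_v(\xi)|^{1/2}\le\omega(v).\tag{5}$$

In particular, the density of $\sum_i Y_i$ has an absolutely convergent Fourier series. Integrating it against the law of $S$ gives
$$P_{\sigma,j}(v)=P_0(v)\sum_\xi\Phi_v(\xi)\psi_{\sigma,j}(\xi)\le\omega(v),\qquad\psi_{\sigma,j}(\xi)=\mathbb E e^{-2\pi\mathrm i\xi S}.\tag{6}$$

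Let $\mathcal V$ be an antichain, meaning a set of nodes none of which lies below another. It has at most $2^{nb}$ members, so Hölder's inequality gives
$$\sum_{v\in\mathcal V}\omega(v)\le2^bP_0(\mathcal V)^{1-1/n}.\tag{7}$$

Put $W=4b$. Call an integer $\xi\ge1$ **heavy** at $v$ if, for some client $i_0$,
$$\prod_{i\ne i_0}|\phi_{v,i}(\xi)|\ge2^{-2W}.$$
The root has no heavy frequencies, and every node has finitely many by the Riemann–Lebesgue lemma. One bit changes only one set $A_i$. Hence, if $\xi$ is not heavy at $v$, then $|\Phi_u(\pm\xi)|<2^{-2W}$ both for $u=v$ and for the children $u$ of $v$.

Define a list of **queries** at each node. Start with the parent's list, which is empty at the root. Go through the heavy frequencies in increasing order. Append $\xi$ if $|\log\xi-\log\xi'|>W$ for every $\xi'$ already listed.

Every heavy frequency is then within a factor $2^W$ of a query. Let $\mathcal V_k$ be the antichain of nodes at which a $k$th query is appended.

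**Lemma 5.** For $t=\lceil(b+1)/\kappa\rceil$, we have $t\le b$ and $P(\mathcal V_t)=o(1)$.

The proof is in Section 8.

### 4.3 Reduction to Binary Search

A query $\xi$ **exposes** scale $j$ if $|j-\log\xi|\le2W$. Given a list, group its unexposed scales according to their comparisons with all the numbers $\log\xi$. Call the resulting nonempty classes **gaps**.

Put $\gamma=26\cdot2^{-W}$ and $\eta=\gamma2^b=26\cdot2^{-3b}$.

**Lemma 6.** Let $j,j'$ lie in one gap of the list at $v$. Let $u$ be $v$ or a child of $v$. For all signs $\sigma,\sigma'$,
$$|P_{\sigma,j}(u)-P_{\sigma',j'}(u)|\le\gamma\,\omega(u).$$

**Proof.** Assume $j\le j'$. No query has logarithm in $[j-2W,j'+2W]$. Therefore no frequency in $[2^{j-W},2^{j'+W}]$ is heavy at $v$.

Write $\psi,\psi'$ for the two functions in (6). There are three ranges.

- If $|\xi|<2^{j-W}$, both $\psi(\xi)$ and $\psi'(\xi)$ are within $4\pi2^{-W}$ of 1.
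- If $|\xi|>2^{j'+W}$, both have modulus at most $2^{j'}/(\pi|\xi|)\le2^{-W}$.
- Otherwise, $|\Phi_u(\xi)|\le2^{-W}|\Phi_u(\xi)|^{1/2}$ and $|\psi(\xi)-\psi'(\xi)|\le2$.

In every range, $|\Phi_u|\,|\psi-\psi'|\le\gamma|\Phi_u|^{1/2}$. Now apply (5) and (6).

End proof.

**Lemma 7.** Under $P$, the probability that one of the first $t$ queries exposes $J$ is at most $(4W+1)2^t(1/m+\eta)$.

**Proof.** Define $Z_k=1/|G|$ if the run has at least $k$ queries and $J$ lies in a gap $G$ of the first $k$. Otherwise let $Z_k=0$. Put $a_k=\mathbb EZ_k$, so that $a_0=1/m$.

For $v\in\mathcal V_{k+1}$ and a gap $G$ of its first $k$ queries, let $p(v,G)=\min_{j\in G}P_j(v)$. A minimum is at most an average, and a run with $k+1$ queries has $k$ queries. Hence
$$\frac1m\sum_{v\in\mathcal V_{k+1}}\sum_Gp(v,G)\le a_k.\tag{8}$$

The list at the parent of $v$ is a prefix of these $k$ queries. Thus $G$ lies inside one gap of the parent, and Lemma 6 gives
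$$P_j(v)\le p(v,G)+\gamma\omega(v)\qquad(j\in G).\tag{9}$$

Query $k+1$ leaves at most two gaps inside each $G$, and there are at most $m$ gaps in total. By (7)–(9),
$$a_{k+1}\le2a_k+\eta.$$
Therefore $a_k+\eta\le2^k(1/m+\eta)$.

A query exposes at most $4W+1$ scales. By (7)–(9) again, query $k+1$ is the first to expose $J$ with probability at most $(4W+1)a_k+\eta$. Sum over $0\le k<t$.

End proof.

**Proof of Lemma 4.** Apply Lemma 6 at the leaves, with $j=j'$ and opposite signs. Together with (7), it gives
$$P[\text{the output is }\sigma\text{ and }J\text{ is never exposed}]\le\tfrac12+\eta.$$

Take $t$ from Lemma 5. If $J$ is exposed, then either one of the first $t$ queries exposes it or the run passes through $\mathcal V_t$. Lemmas 5 and 7 give
$$\tfrac23\le\tfrac12+17b\,2^t(1/m+\eta)+o(1).$$
Since $t\le b$, we have $b2^t\eta=o(1)$. Thus $m\le128b\,2^t$ for large $n$. Finally, $t\le b/\kappa+2$.

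End proof.

## 5. Lower Bound at a Known Scale

In this section, information is measured in nats. Let $(X_1,\dots,X_n)$ have density proportional to
$$\exp\Big(-\frac12\sum_i\|x_i\|^2-\frac12\Big\|\sum_ix_i\Big\|^2\Big).\tag{10}$$
Each $X_i$, and also $S$, has law $N(0,\frac n{n+1}I_d)$.

Write $X_{-i}$ for the other inputs and $S_{-i}$ for their sum. Given $X_{-i}$, the vector $X_i$ has law $N(-S_{-i}/2,I_d/2)$.

Fix a deterministic protocol of cost $c$, with transcript $\Pi$. Given $X_{-i}$, the possible strings written by client $i$ are prefix-free and determine $\Pi$. Their expected length bounds their entropy, so
$$\sum_iI(X_i;\Pi\mid X_{-i})\le c\ln2.\tag{11}$$

For $u>0$, let $O_{i,u}=\sqrt u\,X_i+Z$, where $Z$ is an independent standard Gaussian vector. Define
$$D_i(u)=\mathbb E\big\|X_i-\mathbb E[X_i\mid X_{-i},\Pi,O_{i,u}]\big\|^2.$$

**Lemma 8.** Let $\hat S$ be a function of $\Pi$. For every set $B$ of at most $u+1$ clients,
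$$\sum_{i\in B}D_i(u)\le\mathbb E\|\hat S-S\|^2.$$

**Proof.** The matrix $\Gamma=(u+1)I-\mathbf1\mathbf1^{\mathsf T}$, indexed by $B$, is positive semidefinite. Reveal the inputs outside $B$ and the observation
$$H=\Gamma X_B+\Gamma^{1/2}Z_B.$$
Here $Z_B$ is independent standard Gaussian noise, and the matrices act on the client index.

The likelihood of $H$ is proportional to $\exp(\langle H,x_B\rangle-\frac12\langle x_B,\Gamma x_B\rangle)$. Its cross terms cancel those of (10). If $\prod_i A_i$ is the product set of $\Pi$, the posterior density of $X_B$ is therefore proportional to
$$\prod_{i\in B}\mathbf1_{A_i}(x_i)\exp\Big(-\frac{u+2}2\|x_i\|^2+\langle h_i,x_i\rangle\Big),\qquad h_i=H_i-\sum_{j\notin B}X_j.\tag{12}$$

Since $\Gamma_{ii}=u$, we can write
$$h_i=uX_i+\sqrt u\,Z_i'-S_{-i},$$
where $Z_i'$ is standard Gaussian and independent of all inputs. Thus the joint law of $(X_i,\Pi,h_i)$ is the same for every $B$ containing $i$. By (12), so is the posterior mean of $X_i$ as a function of $(\Pi,h_i)$. Taking $B=\{i\}$ shows that its mean squared error is $D_i(u)$.

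The posterior (12) is a product, so the expected posterior variance of $S$ is $\sum_{i\in B}D_i(u)$. No estimator based on less information has smaller error.

End proof.

**Lemma 9.** If $\mathbb E\|\hat S-S\|^2\le\delta d$ under (10), then
$$c\ln2\ge\frac{nd}2\Big[\ln\Big(1+\frac n2\Big)-\delta(1+\ln n)\Big].$$

**Proof.** We use the identity of Guo, Shamai and Verdú [14]. For a square-integrable vector $V$ and independent standard Gaussian $Z$,
$$I(V;\sqrt s\,V+Z)=\frac12\int_0^s\mathbb E\big\|V-\mathbb E[V\mid\sqrt u\,V+Z]\big\|^2\,du.$$
Apply it conditionally on $(X_{-i},\Pi)$. With data processing and the chain rule, it gives
$$\begin{aligned}
I(X_i;\Pi\mid X_{-i})&\ge I(O_{i,n};\Pi\mid X_{-i})\\
&=I(X_i;O_{i,n}\mid X_{-i})-I(X_i;O_{i,n}\mid X_{-i},\Pi)\\
&=\frac d2\ln\Big(1+\frac n2\Big)-\frac12\int_0^nD_i(u)\,du.
\end{aligned}$$

For $0<u<n$, average Lemma 8 over all sets of size $\lfloor u\rfloor+1$. This yields
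$$\sum_iD_i(u)\le\frac{n\delta d}{\lfloor u\rfloor+1}.$$
Integrate and use (11).

End proof.

**Lemma 10.** If $\Pr[\|\hat S-S\|\le\varepsilon\|S\|]\ge0.6$ under (10), then
$$c\ln2\ge nd\big(\tfrac12\ln(1/\varepsilon)-2\big).$$

**Proof.** By Markov's inequality, $\|S\|^2\le10d$ with probability at least $0.9$. So, with probability at least $1/2$, $X_i$ lies within $\varepsilon\sqrt{10d}$ of $\hat S-S_{-i}$.

Given $X_{-i}$, the density of $X_i$ is at most $\pi^{-d/2}$. Any fixed ball of that radius thus has probability at most $q=(20e\varepsilon^2)^{d/2}$. Data processing for relative entropy gives
$$I(X_i;\Pi\mid X_{-i})\ge\tfrac12\ln(1/q)-\ln2\ge d\big(\tfrac12\ln(1/\varepsilon)-2\big).$$
Now use (11).

End proof.

**Lemma 11.** For $\varepsilon\le1/4$ and $L\ge2\log n$, we have $\mathcal C(n,d,\varepsilon,L)=\Omega(nd\log(n/\varepsilon))$.

**Proof.** Draw inputs from (10), and run the protocol on $X_i/(n^{3/4}\sqrt d)$. A client whose scaled vector lies outside the unit ball uses zero. By Markov's inequality, this happens to some client with probability at most $n^{-1/2}$.

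The scaled mean has norm at least $n^{-2}\ge2^{-L}$ unless $\|S\|^2<d/\sqrt n$. By the volume bound, this has probability $O(n^{-1/4})$, uniformly in $d$. So the inputs are valid with probability $1-o(1)$. Rescaling the output and fixing the randomness, we can apply Lemma 10.

For the $\log n$ term, repeat the protocol a constant number of times. Select the output at the center of the smallest ball, among balls centered at outputs, that contains a majority of the outputs. If a majority are accurate, the selected one has relative error at most $3\varepsilon\le3/4$. Thus, for any fixed $\eta_0>0$ and large $n$, we can fix the randomness so that
$$\|\hat S-S\|\le\tfrac34\|S\|$$
outside an event of probability $\eta_0$.

Replace $\hat S$ by zero if its norm exceeds $20\sqrt d$. On the good event, this can happen only when $\|S\|>10\sqrt d$. Using $\mathbb E\|S\|^4\le3d^2$, and Cauchy–Schwarz on the bad event, we get
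$$\mathbb E\|\hat S-S\|^2\le\Big(\frac9{16}+\frac3{100}+O(\sqrt{\eta_0})\Big)d\le\frac23d$$
for a suitable absolute $\eta_0$. Lemma 9 now gives $\Omega(nd\log n)$. The two bounds together prove the claim.

End proof.

## 6. Minimax Cost

Consider the problem of finding the sign of the mean of reals in $[-1,1]$, given that the mean has absolute value at least $2^{-L}$. Both of our problems are at least as hard as this one:

- A protocol satisfying (2) solves it by using one coordinate.
- An integer sign protocol solves it by rounding each $2^Lx_i$ toward zero. This changes the sum by less than $n$, so it preserves the sign.

Suppose this real problem has a protocol of cost $c\le nT\log n$, where $2\log n\le L\le2^{\sqrt n}$. Take the distribution of Section 4 with
$$m=\lfloor L-\log n\rfloor-2\ge L/3,$$
and represent the inputs in $[0,1)$.

Their real sum is $S+k$ for an integer $0\le k\le n$, where $n2^{-L}\le|S|\le1/4$. Each client first announces $\lfloor8nx_i\rfloor$. This locates the real sum within $1/8$ and determines $k$. The clients then run the protocol on $x_i-k/n$, which is a valid input.

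After fixing the randomness, we have a protocol as in Lemma 4 with
$$b=\lceil c/n\rceil+\lceil\log8n\rceil\le(T+2)\log n\le n^{2/3}.$$
Lemma 4 gives
$$\frac cn\ge\kappa\big(T-\log(T+2)-11\big)-\log n-5,\tag{13}$$
and (4) gives
$$\kappa\ge\tfrac12\log n-\tfrac12\log(T+2)-O(\log\log n).\tag{14}$$

**Proof of Theorem 2.** Since $T\le\sqrt n$, (14) gives $\kappa\ge\frac15\log n$. Hence (13) gives $c=\Omega(nT\log n)$ once $T$ exceeds an absolute constant. If $T\to\infty$ and $\log T=o(\log n)$, it gives $c\ge(\frac12-o(1))nT\log n$.

For the upper bounds, subtract $1/2$ from one integer input. The sum then has absolute value between $1/2$ and $2n2^L$. Apply Lemma 2, with $t\le T+O(1)$.

End proof.

**Proof of Theorem 1.** Lemma 3 is the upper bound. Lemma 11 gives the first term of the lower bound, and also the second when $T$ is bounded by a constant. For larger $T$, (13) and (14) give the second term.

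End proof.

## 7. Practical Considerations and Limitations

The decoder in Lemma 3 uses exhaustive search. The randomized Hadamard rotation of [1] avoids this. By Lemma 7 of [1] and Markov's inequality, every rotated coordinate of $S$ is $O(\|S\|\sqrt{\log(2d)/d})$ with probability $0.99$.

The clients can therefore rotate, round as in Lemma 3, and send each coordinate modulo an integer of order $n\sqrt{\log 2d}/\varepsilon$. This takes $O(d\log 2d)$ arithmetic operations per client. It keeps the optimal order of communication when $\log d\le(n/\varepsilon)^{O(1)}$.

The upper limit on $L$ comes from the factor $2^b$ in (7), which requires $b$ to be well below $n$. We do not determine the cost for $L>2^{\sqrt n}$. The sharp constant $1/2$ is proved only for the sign problem, in the range stated in Theorem 2.

## 8. Proof of Lemma 5

By (4), $\kappa\ge(\frac16-o(1))\log n$, so $t\le b$. Also $w=o(1)$ and $2^W\ge n^4\ge1/w$. We first bound $P_0(\mathcal V_t)$ and then change measure.

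**A query confines most clients to short arcs.** Suppose $\xi$ is appended at $v$, and let $i_0$ witness that it is heavy. Since $1-z\le\ln(1/z)$,
$$\sum_{i\ne i_0}\big(1-|\phi_{v,i}(\xi)|\big)\le2W\ln2\le8b.$$

Choose phases $\zeta_i$ with $\phi_{v,i}(\xi)=|\phi_{v,i}(\xi)|e^{2\pi\mathrm i\zeta_i}$. Say that client $i$ **misses** this query if $\|\xi x_i-\zeta_i\|_{\mathbb T}>w$. The inequality $1-\cos2\pi y\ge8\|y\|_{\mathbb T}^2$ gives
$$P_0[i\text{ misses}\mid v]\le\frac{1-|\phi_{v,i}(\xi)|}{8w^2}.$$

Put $s=n/\log n$. Under $P_0(\cdot\mid v)$, the misses are independent. Their expected number $\mu$ is at most $1+b/w^2=1+s/20\le s/e^2$. By the Chernoff bound,
$$P_0[\text{at least }s\text{ misses}\mid v]\le(e\mu/s)^s\le e^{-s}.$$
Each $\mathcal V_k$ is an antichain. So the $P_0$-probability that one of the first $t$ queries has at least $s$ misses is at most $te^{-s}$.

**Separated frequencies impose separate constraints.** Let $\xi_1<\dots<\xi_r$ have successive ratios at least $1/w$. For any phases $\theta_1,\dots,\theta_r$, we claim that
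$$\operatorname{Leb}\{x\in\mathbb T:\|\xi_kx-\theta_k\|_{\mathbb T}\le w\text{ for all }k\}\le(4w)^r.\tag{15}$$

Constraint $k$ defines $\xi_k$ equally spaced arcs of length $2w/\xi_k$. Each of them meets at most
$$2w\xi_{k+1}/\xi_k+2\le4w\xi_{k+1}/\xi_k$$
arcs of constraint $k+1$. The intersection is therefore covered by at most $(4w)^{r-1}\xi_r$ arcs of length $2w/\xi_r$. This proves (15).

**Counting nodes.** Fix $v\in\mathcal V_t$. It determines the first $t$ queries and all their phases. Consider the inputs with fewer than $s$ misses on each of these queries.

There are at most $2^{nt}$ patterns of misses. Each pattern imposes at least $t(n-s)$ arc constraints. Applying (15) to each client's constraints, in increasing order of frequency, bounds the $P_0$-measure of these inputs by
$$2^{nt}(4w)^{t(n-s)}=2^{-n\kappa t}.$$

Since $|\mathcal V_t|\le2^{nb}$ and $\kappa t\ge b+1$,
$$P_0(\mathcal V_t)\le te^{-s}+2^{nb-n\kappa t}\le be^{-n/\log n}+2^{-n}.$$
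Finally, (6), (7) and $b\le n^{2/3}$ give
$$P(\mathcal V_t)\le2^b\big(be^{-n/\log n}+2^{-n}\big)^{1/2}=o(1).$$

End proof.
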